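\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{conjecture}{Conjecture}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}

\title{The Union-Closed Sets Conjecture Is Equivalent to\\
Dimension-Free Entropy Growth for Unions of Many Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $c^*$ be the largest constant such that every finite union-closed family
with at least two members has an element lying in at least a proportion $c^*$ of
them. The union-closed sets conjecture asserts that $c^*=1/2$. The known constant
lower bounds on $c^*$ come from dimension-free entropy inequalities: if the
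marginals of a random set are at most $t$, then the union of suitably coupled
copies has an entropy that is larger by a factor depending only on $t$. Yu raised
the question of whether such methods can be sharp. This paper shows that they can,
provided that the number of copies is unrestricted: the best dimension-free factor
exceeds $1$ if and only if $t<c^*$. Moreover, for $t<c^*$, every family $F$ with
all frequencies at most $t$ generates at least $|F|^{1+(c^*-t)^2/2}$ sets under
unions. If the conjecture holds, then the best factor at $t=1/2-\delta$ is
$1+\frac{2}{\ln 2}\delta^2+O(\delta^3)$, which agrees to second order with its
value in dimension one. The conjecture is equivalent to this expansion, and also
to a Chernoff-type bound for union-closed families. We do not settle the case of
two copies, and we claim no new numerical bound on $c^*$.
\end{abstract}

\section{Introduction}

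This paper studies how far the dimension-free entropy bounds for the union-closed
sets conjecture can be pushed. We use the information-theoretic language of Yu
\cite{yu}. Let $\Omega:=\{0,1\}$, and identify a subset of $[n]$ with its
indicator sequence $x^n\in\Omega^n$, so that the union becomes the coordinatewise
OR, written $\vee$. A set $A\subseteq\Omega^n$ is \emph{OR-closed} if
$x^n\vee y^n\in A$ whenever $x^n,y^n\in A$. For any nonempty
$A\subseteq\Omega^n$, put
\[
p_i(A):=\frac{|\{x^n\in A:x_i=1\}|}{|A|},\qquad p_A:=\max_{i\in[n]}p_i(A).
\]
The \emph{union-closed constant} is
\[
c^*:=\inf\{p_A:\ n\ge1,\ A\subseteq\Omega^n\text{ is OR-closed},\ |A|\ge2\}.
\]
The example $A=\Omega$ gives $c^*\le1/2$.

\begin{conjecture}[Frankl]\label{conj}
$c^*=1/2$.
\end{conjecture}

The early history is surveyed in \cite{bruhn}. Gilmer \cite{gilmer} proved
$c^*\ge0.01$ by showing that the OR of two independent copies of a sparse random
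vector has more entropy than one copy. The sharp form of his inequality gives
$c^*\ge\frac{3-\sqrt5}{2}$ \cite{ahs,chase,pebody,sawin}. Sawin \cite{sawin} went
beyond this value with dependent copies, and his bound was evaluated as about
$0.38234$ by Yu \cite{yu} and Cambie \cite{cambie}. Liu \cite{liu} introduced
conditionally i.i.d.\ couplings. With these, Jiang \cite{jiang} and Costa and Sadhu
\cite{costa} gave computer-assisted proofs that $c^*\ge0.38288525$, and showed that
the pointwise inequalities they use cannot reach $0.38288526$.

Each of these arguments bounds from below, uniformly in $n$, the quantity
\begin{equation}\label{eq:gamma}
\Gamma_n(t):=\inf_{P_{X^n}:\,H(X^n)>0,\ P_{X_i}(1)\le t\ \forall i}\ \
\sup_{P_{X^nY^n}:\,P_{Y^n}=P_{X^n}}\frac{H(X^n\vee Y^n)}{H(X^n)}
\end{equation}
introduced in \cite{yu}. (The couplings in \cite{yu} are symmetric. This makes no
difference, as symmetrization preserves the law of $X^n\vee Y^n$.) If
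$\inf_n\Gamma_n(t)>1$, then $c^*\ge t$. Yu asked for the limit of $\Gamma_n(t)$.
He also pointed out that information-theoretic techniques are naturally suited to
``approximate'' constraints, and that it is unclear whether they can give sharp
bounds under an ``exact'' constraint such as OR-closedness. Sawin
\cite[Question 9]{sawin} asked whether some coupling increases the entropy, by any
amount, whenever the entropy is positive and all marginals are below $1/2$.

There is a real reason for doubt. A dimension-free inequality also applies to a
set $F$ whose OR-closure has size $|F|^{1+o(1)}$. Such an $F$ can be a vanishing
fraction of its closure, and then the frequencies in the closure need not resemble
those in $F$. Moreover, Chase and Lovett \cite{chase} showed that another
approximate version of the problem, in which almost all pairs have their OR in the
set, has the optimal constant $\frac{3-\sqrt5}{2}$. This is strictly less than
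$c^*$.

The present paper shows that no such loss occurs if the coupling step in
\eqref{eq:gamma} may be repeated. The threshold for dimension-free growth is then
exactly $c^*$. Thus any lower bound on $c^*$, however it is proved, can be
converted into an entropy inequality with an explicit factor that does not depend
on $n$. If Conjecture~\ref{conj} is true, the growth given by this conversion is
asymptotically optimal as $t\uparrow1/2$. Unions of many independent copies have
been used before, for approximately $k$-union-closed families \cite{yuster,ho} and
for code sparsification \cite{bg}. To our knowledge, the converse implication
proved here, from the exact problem to the dimension-free one, is new.

\section{Main Results}

We first fix some notation. Entropies and $\log$ are in base $2$, and $h$ is the
binary entropy function. For a nonempty $F\subseteq\Omega^n$, let
$\langle F\rangle$ be the smallest OR-closed set containing $F$. For
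$0<t<c\le1/2$, define
\begin{equation}\label{eq:eps}
\varepsilon(c,t):=\frac{(c-t)^2}{2(1-t)^2\ln\frac1{1-c}}.
\end{equation}
Then $(c-t)^2/2\le\varepsilon(c,t)<1$. Our first result is a stability version of
the bound $p_A\ge c^*$. It applies to every distribution on $A$, not only to the
uniform one.

\begin{thm}\label{thm:stab}
Let $0<t<c\le c^*$. If $X^n$ takes values in an OR-closed set
$A\subseteq\Omega^n$ and $P_{X_i}(1)\le t$ for all $i\in[n]$, then
\[
H(X^n)\le\bigl(1-\varepsilon(c,t)\bigr)\log|A|.
\]
\end{thm}

For a distribution $P$ on $\Omega^n$, let $\calC_k(P)$ be the set of joint
distributions of $(X^n_{(1)},\dots,X^n_{(k)})$ under which each $X^n_{(j)}$ has
law $P$. Define
\[
\Phi(P):=\sup_{k\ge2}\ \sup_{\calC_k(P)}H\bigl(X^n_{(1)}\vee\dots\vee X^n_{(k)}\bigr),
\qquad
\Lambda_n(t):=\inf_{P}\frac{\Phi(P)}{H(P)},
\]
where the infimum is over all $P$ with $H(P)>0$ whose $n$ marginals are at most
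$t$. Restricting to $k=2$ gives $\Gamma_n(t)$. Appending a zero coordinate shows
that $\Lambda_n(t)$ is nonincreasing in $n$, so we may put
\[
\Lambda(t):=\lim_{n\to\infty}\Lambda_n(t)=\inf_n\Lambda_n(t).
\]
This is the best dimension-free growth factor. In dimension one,
$\Lambda_1(t)=1/h(t)$ for $t\le1/2$.

The many-copy couplings are obtained by iterating the two-copy step of \cite{yu}.
Indeed, by repeating a copy we may assume that $k$ is a power of two, and by
randomly permuting the copies we may assume that they are exchangeable. Then, for
each $l$ with $2^{l+1}\le k$, the OR of the first $2^l$ copies and the OR of the
next $2^l$ copies form a symmetric coupling of one distribution with itself.

\begin{thm}\label{thm:threshold}
For $t\in(0,1)$, we have $\Lambda(t)>1$ if and only if $t<c^*$. More precisely,
$\Lambda(t)=1$ for $t\ge c^*$, and
\begin{equation}\label{eq:main}
\frac1{1-\varepsilon(c^*,t)}\le\Lambda(t)\le
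\min\Bigl\{\frac1{h(t)},\frac{c^*}{t}\Bigr\}\qquad\text{for }0<t<c^*.
\end{equation}
\end{thm}

Both theorems are unconditional, although the value of $c^*$ is unknown. For
$t<0.38288525$, the inequality $\Lambda(t)>1$ already follows from the two-copy
estimates in \cite{jiang,costa}. The new content is that it persists all the way
up to $c^*$, with an explicit rate. We next state some consequences for set
families.

\begin{cor}\label{cor:families}
Let $0<t<c\le c^*$ and $\varepsilon=\varepsilon(c,t)$.
\begin{enumerate}
\item[(a)] If $F\subseteq\Omega^n$ has $|F|\ge2$ and $p_F\le t$, then
$|\langle F\rangle|\ge|F|^{1/(1-\varepsilon)}$. The same lower bound holds for the
number of distinct ORs of at most $\lceil(\log|F|)/(1-\varepsilon)\rceil$ members
of $F$.
\item[(b)] For every nonempty OR-closed $A\subseteq\Omega^n$ there is a
probability vector $(w_1,\dots,w_n)$ such that at most $|A|^{1-\varepsilon}$
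members $x^n$ of $A$ satisfy $\sum_iw_ix_i\le t$.
\item[(c)] For every nonempty OR-closed $A\subseteq\Omega^n$, at least
$\frac{c-t}{1-t}\log|A|$ coordinates $i$ satisfy $p_i(A)>t$.
\end{enumerate}
\end{cor}

Das and Wu \cite{das} proved that, for fixed $k$, the $k$th largest frequency in
an OR-closed set $A$ is at least $\frac{3-\sqrt5}{2}-o(1)$ as $|A|\to\infty$.
Part (c) gives this with $c^*$ in place of $\frac{3-\sqrt5}{2}$. At $c=1/2$, the
two sides of \eqref{eq:main} agree to second order, which leads to the following
characterization.

\begin{cor}\label{cor:equiv}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] Conjecture~\ref{conj} holds.
\item[(ii)] $\Lambda(t)>1$ for all $t\in(0,1/2)$.
\item[(iii)] $\Lambda(1/2-\delta)=1+\frac{2}{\ln2}\delta^2+O(\delta^3)$ as
$\delta\downarrow0$.
\item[(iv)] For each $t\in(0,1/2)$ there is $\gamma>1$ such that
$|\langle F\rangle|\ge|F|^\gamma$ for all $n$ and all nonempty
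$F\subseteq\Omega^n$ with $p_F\le t$.
\item[(v)] For each $\delta\in(0,1/2)$, each $n$, and each nonempty OR-closed
$A\subseteq\Omega^n$, there is a probability vector $w$ such that
$X^n\sim\Unif(A)$ satisfies
\[
\mathbb{P}\Bigl(\sum_iw_iX_i\le\tfrac12-\delta\Bigr)\le
\exp\Bigl(-\frac{2\delta^2}{(1+2\delta)^2}\log|A|\Bigr).
\]
\end{enumerate}
\end{cor}

Apart from the factor $(1+2\delta)^2$, the bound in (v) is Hoeffding's bound for
$\log|A|$ independent fair bits. The constant $2$ in front of $\delta^2$ cannot be
increased. To see this, take $A=\Omega^n$ and $t'<t=1/2-\delta$. For every $w$,
Markov's inequality shows that the event in (v) has probability at least $1-t'/t$
under $\Bern(t')^{\otimes n}$. Hence it contains at least $2^{nh(t')-o(n)}$
points.

Theorem~\ref{thm:stab} is proved in Section~\ref{sec:stab},
Theorem~\ref{thm:threshold} in Section~\ref{sec:threshold}, and the corollaries in
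Section~\ref{sec:cor}.

\section{Proof of Theorem \ref{thm:stab}}\label{sec:stab}

The proof has three steps. We first show that a random OR-closed subset of $A$,
if it is large on average, has a fixed coordinate with large average frequency.
We then choose such a random subset, jointly with $X^n$, by a variational problem
with a parameter $\beta$. Finally, we integrate over $\beta$.

\begin{lem}[Random OR-Closed Subsets]\label{lem:random}
Let $0<c\le c^*$, let $A\subseteq\Omega^n$ be OR-closed, and let $B$ be a random
nonempty OR-closed subset of $A$. Then
\begin{equation}\label{eq:random}
\Bigl(1-\max_{i\in[n]}\E\,p_i(B)\Bigr)\,\E\log|B|\le(1-c)\log|A|.
\end{equation}
\end{lem}

We prove this by building a single OR-closed set out of several large classes,
arranged so that the ORs of different classes are negligible in number. This
counting principle also appears in Wang's counterexample to a weighted version of
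the conjecture \cite{wang}, where it is attributed to Kahn.

\begin{proof}
Write $D:=\log|A|$ and $d:=\E\log|B|\le D$. We may assume $d>0$. Since $B$ has
finitely many possible values and the left side of \eqref{eq:random} is continuous
in the law of $B$, we may also assume that this law has rational probabilities.

Fix a rational $\sigma\in(0,d/D)$. Choose integers $m<M$ with $m=\sigma M$, and
sets $B_1,\dots,B_m$, with repetitions allowed, whose empirical distribution is
the law of $B$. Put
\[
B_{m+1}=\dots=B_M:=\{(1,\dots,1)\}.
\]
Let $S_M$ be the set of permutations of $[M]$ and let $r$ be a large integer. We
use $N:=r\,M!$ blocks of $n$ coordinates each, indexed by
$(\pi,s)\in S_M\times[r]$. For $j\in[M]$, define
\[
C_j:=\prod_{(\pi,s)\in S_M\times[r]}B_{\pi(j)}\subseteq\Omega^{nN}.
\]
Each $C_j$ is OR-closed. Each of $B_1,\dots,B_M$ occurs $N/M$ times in the
product, so
\[
|C_j|=L:=2^{N\sigma d}.
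\]
For nonempty $J\subseteq[M]$, let
$C_J:=\{\bigvee_{j\in J}y_j:\ y_j\in C_j\text{ for all }j\in J\}$, and let
$C:=\bigcup_{J\ne\emptyset}C_J$. The OR of a member of $C_J$ and a member of
$C_{J'}$ lies in $C_{J\cup J'}$. Hence $C$ is OR-closed, and $|C|\ge L>1$.

Suppose $|J|\ge2$ and $y\in C_J$. If $\pi(j)>m$ for some $j\in J$, then the block
$(\pi,s)$ of $y$ is $(1,\dots,1)$. Otherwise this block lies in $A$. The
proportion of blocks of the second kind is at most
$\frac{m(m-1)}{M(M-1)}\le\sigma^2$. Therefore, as $r\to\infty$ with $M$ fixed,
\begin{equation}\label{eq:mixed}
|C_J|\le2^{N\sigma^2D}=L\,2^{-N\sigma(d-\sigma D)}=o(L).
\end{equation}
For $j\ne j'$ we also have $C_j\cap C_{j'}\subseteq C_{\{j,j'\}}$, because
$y=y\vee y$. It follows that $|C|=(M+o(1))L$.

Now consider coordinate $i$ of a block $(\pi,s)$. By \eqref{eq:mixed}, the number
of members of $C$ having a $1$ there is at most
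\[
L\sum_{j=1}^Mp_i(B_{\pi(j)})+o(L)
=ML\bigl(\sigma\,\E\,p_i(B)+1-\sigma\bigr)+o(L),
\]
where the error term does not depend on the coordinate. Since $c\le p_C$, letting
$r\to\infty$ gives
\[
c\le1-\sigma\Bigl(1-\max_i\E\,p_i(B)\Bigr).
\]
Letting $\sigma\uparrow d/D$ yields \eqref{eq:random}.
\end{proof}

Fix $A$, $t$, and $c$ as in Theorem~\ref{thm:stab}. Let $\calP$ be the set of
joint distributions of pairs $(B,Y^n)$ such that $B$ is a nonempty OR-closed
subset of $A$, $Y^n\in B$ a.s., and $P_{Y_i}(1)\le t$ for all $i$. This is a
compact set of distributions on a finite alphabet, and it contains the law of
$(A,X^n)$. For $\beta\in(0,1]$, define
\begin{equation}\label{eq:V}
V(\beta):=\max_{\calP}\ \bigl\{H(Y^n|B)-\beta\,\E\log|B|\bigr\}.
\end{equation}
Since $H(Y^n|B)\le\E\log|B|$, and since $(A,X^n)$ is feasible,
\begin{equation}\label{eq:ends}
V(1)\le0,\qquad H(X^n)\le V(\beta)+\beta\log|A|.
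\end{equation}
The next lemma compares, for a maximizer, the marginals of $Y^n$ with the
frequencies in $B$. Passing to an extremal object and testing it against its
subsets is in the spirit of Petridis' proof of Pl\"unnecke's inequality
\cite{petridis}.

\begin{lem}[Optimality Condition]\label{lem:opt}
Let $\beta\in(0,1]$, and let $(B,Y^n)$ attain the maximum in \eqref{eq:V}. Then,
for every $b$ with $P_B(b)>0$ and every $i\in[n]$,
\[
P_{Y_i|B}(0|b)\le\bigl(1-p_i(b)\bigr)^\beta.
\]
\end{lem}

\begin{proof}
Put $q:=P_{Y_i|B}(0|b)$ and $b_0:=\{x^n\in b:x_i=0\}$. The claim is trivial if
$q=0$ or $b_0=b$, so assume neither. Then $b_0$ is a nonempty OR-closed proper
subset of $b$, and $|b_0|=(1-p_i(b))|b|$.

Toss an independent coin with success probability $\eta\in(0,1)$. Let $B':=b_0$
if $B=b$, $Y_i=0$, and the toss succeeds. In all other cases let $B':=B$. We
still have $Y^n\in B'$, and $Y^n$ is unchanged, so the law of $(B',Y^n)$ lies in
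$\calP$. On the one hand,
\[
\E\log|B'|=\E\log|B|-P_B(b)\,\eta q\log\frac1{1-p_i(b)}.
\]
On the other hand, since conditioning reduces entropy,
\begin{align*}
H(Y^n|B')&\ge H(Y^n|B)-I(Y^n;B'|B)\\
&=H(Y^n|B)-P_B(b)\bigl(h(\eta q)-q\,h(\eta)\bigr)\\
&=H(Y^n|B)-P_B(b)\,\eta q\log\frac1q+O(\eta^2).
\end{align*}
The last line uses $h(a)=a\log(e/a)+O(a^2)$ as $a\downarrow0$. The objective in
\eqref{eq:V} cannot increase, so letting $\eta\downarrow0$ gives
$\beta\log\frac1{1-p_i(b)}\le\log\frac1q$.
\end{proof}

We now combine the two lemmas. Let $(B,Y^n)$ be a maximizer for $\beta$, and
write $d_\beta:=\E\log|B|$ and $D:=\log|A|$. For every $i$, Lemma~\ref{lem:opt}
and the concavity of $a\mapsto a^\beta$ give
\[
1-t\le P_{Y_i}(0)\le\E\bigl[(1-p_i(B))^\beta\bigr]\le\bigl(1-\E\,p_i(B)\bigr)^\beta.
\]
Substituting this into Lemma~\ref{lem:random}, we obtain
\begin{equation}\label{eq:slope}
d_\beta\le(1-c)(1-t)^{-1/\beta}D.
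\end{equation}
Define
\[
\lambda:=\ln\frac1{1-c},\qquad
\beta_0:=\frac1\lambda\ln\frac1{1-t}\in(0,1).
\]
For $\beta\in[\beta_0,1]$ we have $1-\beta_0/\beta\ge\beta-\beta_0$, so
\eqref{eq:slope} implies
\[
d_\beta\le e^{-\lambda(1-\beta_0/\beta)}D\le e^{-\lambda(\beta-\beta_0)}D.
\]
If $\beta_0\le\beta<\beta'\le1$, a maximizer for $\beta$ is feasible for $\beta'$.
Hence
\[
V(\beta)-V(\beta')\le(\beta'-\beta)\,d_\beta
\le(\beta'-\beta)\,e^{-\lambda(\beta-\beta_0)}D.
\]
Sum this over a partition of $[\beta_0,1]$ and let the mesh tend to zero.
Together with \eqref{eq:ends}, this gives
\begin{equation}\label{eq:integral}
H(X^n)\le\Bigl(\beta_0+\int_{\beta_0}^1e^{-\lambda(\beta-\beta_0)}\,d\beta\Bigr)D.
\end{equation}
Finally, put $u:=\frac{c-t}{1-t}$, so that $e^{-\lambda(1-\beta_0)}=1-u$. The
factor in front of $D$ in \eqref{eq:integral} equals
\[
\beta_0+\frac u\lambda=1-\frac{-\ln(1-u)-u}{\lambda}
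\le1-\frac{u^2}{2\lambda}=1-\varepsilon(c,t).
\]
This proves Theorem~\ref{thm:stab}.

\section{Proof of Theorem \ref{thm:threshold}}\label{sec:threshold}

We begin with the lower bound in \eqref{eq:main}. A direct application of
Theorem~\ref{thm:stab} only shows that the closure of the support of $P$ is large,
and the uniform distribution on that closure need not arise from a coupling of
copies of $P$. We therefore apply the theorem to a type class.

The type of a sequence in $(\Omega^n)^m$ is its empirical distribution on
$\Omega^n$. We use two standard facts \cite[Section 11.1]{cover}: there are at
most $(m+1)^{2^n}$ types, and the set $T_Q$ of sequences of a given type $Q$
satisfies
\[
(m+1)^{-2^n}2^{mH(Q)}\le|T_Q|\le2^{mH(Q)}.
\]

First let $P$ have rational probabilities and marginals at most $t<c^*$. Let $m$
be a multiple of the common denominator, and regard $T_P$ as a subset of
$\Omega^{nm}$. Under $\Unif(T_P)$, each of the $m$ blocks has law $P$, so all
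$nm$ marginals are at most $t$. Theorem~\ref{thm:stab}, with
$A=\langle T_P\rangle$, gives
\begin{equation}\label{eq:type}
\log|T_P|\le\bigl(1-\varepsilon(c^*,t)\bigr)\log|\langle T_P\rangle|.
\end{equation}
Every $z\in\langle T_P\rangle$ can be written as $y_1\vee\dots\vee y_k$ with
$k\ge2$ and $y_1,\dots,y_k\in T_P$, not necessarily distinct. Choose a block
uniformly at random, and read off $y_1,\dots,y_k$ in that block. The result is a
coupling in $\calC_k(P)$, and the law of its OR is the type of $z$. So the type
of $z$ has entropy at most $\Phi(P)$, and hence
\[
|\langle T_P\rangle|\le(m+1)^{2^n}2^{m\Phi(P)}.
\]
Dividing \eqref{eq:type} by $m$ and letting $m\to\infty$ yields
\begin{equation}\label{eq:rational}
H(P)\le\bigl(1-\varepsilon(c^*,t)\bigr)\Phi(P).
\end{equation}

Now let $P$ be any distribution with marginals at most $t<c^*$. Take $\eta>0$ so
small that $t':=t/(1-\eta)\in(t,c^*)$. Choose a rational distribution $P'$ with
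the same support as $P$, close enough to $P$ that $(1-\eta)P'\le P$ pointwise and
$H(P')\ge H(P)-\eta$. The marginals of $P'$ are at most $t'$, and
$P=(1-\eta)P'+\eta R$ for some distribution $R$. Mixing a coupling in
$\calC_k(P')$ with the diagonal coupling in $\calC_k(R)$, with weights $1-\eta$
and $\eta$, gives a coupling in $\calC_k(P)$. By the concavity of entropy and
\eqref{eq:rational},
\[
\Phi(P)\ge(1-\eta)\Phi(P')\ge\frac{(1-\eta)(H(P)-\eta)}{1-\varepsilon(c^*,t')}.
\]
Letting $\eta\downarrow0$ proves the lower bound in \eqref{eq:main}.

We turn to the upper bounds. Taking $n=1$ and $P=\Bern(t)$ gives
$\Lambda(t)\le1/h(t)$. Next, let $t\in(0,1)$, let $A$ be OR-closed with
$|A|\ge2$, and put $\theta:=\min\{1,t/p_A\}$. The Cartesian power $A^m$ is
OR-closed and has $p_{A^m}=p_A$. Let $P$ be the mixture of $\Unif(A^m)$, with
weight $\theta$, and the point mass at the zero sequence, with weight $1-\theta$.
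Its marginals are at most $t$, and $H(P)\ge\theta m\log|A|$. Its support lies in
an OR-closed set of size at most $|A|^m+1$, so $\Phi(P)\le\log(|A|^m+1)$. Letting
$m\to\infty$, and then taking the infimum over $A$, we obtain
\[
\Lambda(t)\le\max\{1,c^*/t\}.
\]
The diagonal coupling shows that $\Lambda(t)\ge1$ for all $t$. This completes the
proof.

\section{Proofs of Corollaries \ref{cor:families} and \ref{cor:equiv}}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:families}]
(a) The first claim is Theorem~\ref{thm:stab} with $X^n\sim\Unif(F)$ and
$A=\langle F\rangle$. For the second, let $F^{(k)}$ be the set of ORs of at most
$k$ members of $F$. It suffices to show that
$|F^{(k)}|\ge\min\{2^k,|\langle F\rangle|\}$ for all $k\ge1$. Suppose that some
$z\in\langle F\rangle$ is not in $F^{(k)}$, and write $z=y_1\vee\dots\vee y_l$
with $y_j\in F$ and $l>k$ minimal. By minimality, each $y_j$ has a $1$ in some
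coordinate where all the others have a $0$. So distinct nonempty subsets of
$\{y_1,\dots,y_l\}$ have distinct ORs. At least $2^k$ of these subsets have size
at most $k$.

(b) We may assume $|A|\ge2$. Put $K:=\lfloor|A|^{1-\varepsilon}\rfloor+1\le|A|$.
The distributions on $A$ with entropy at least $\log K$ form a nonempty compact
convex set. By Theorem~\ref{thm:stab}, each of them has a marginal larger than
$t$. By compactness and the minimax theorem, there is a probability vector $w$
such that $\sum_iw_iP_{X_i}(1)>t$ for all of them. If at least $K$ members of $A$
satisfied $\sum_iw_ix_i\le t$, then the uniform distribution on those members
would contradict this.

(c) Let $S:=\{i:p_i(A)>t\}$. We may assume $|S|<\log|A|$. Let $A'$ be the
projection of $A$ onto the coordinates outside $S$. For $X^n\sim\Unif(A)$, let
$B$ be the projection of $\{x^n\in A:x_S=X_S\}$ onto the same coordinates. Then
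$A'$ is OR-closed, and $B$ is a random nonempty OR-closed subset of $A'$.
Moreover,
\[
\E\log|B|=H(X^n|X_S)\ge\log|A|-|S|,\qquad
\E\,p_i(B)=p_i(A)\le t\quad(i\notin S).
\]
Since $|A'|\le|A|$, Lemma~\ref{lem:random} gives
$(1-t)(\log|A|-|S|)\le(1-c)\log|A|$, which is the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
By Theorem~\ref{thm:threshold}, (i) and (ii) are equivalent, and (iii) implies
(i). We have
\[
\varepsilon\bigl(\tfrac12,\tfrac12-\delta\bigr)=\frac{2\delta^2}{(1+2\delta)^2\ln2},
\qquad
h\bigl(\tfrac12-\delta\bigr)=1-\frac{2\delta^2}{\ln2}+O(\delta^4).
\]
So (i) implies (iii) by \eqref{eq:main}, and it implies (iv) and (v) by parts (a)
and (b) of Corollary~\ref{cor:families} with $c=1/2$.

Now let $A$ be OR-closed with $|A|\ge2$. If $p_A<1/2$, then (iv) fails for $F=A$.
Hence (iv) implies (i). Finally, apply (v) to $A^m$. The probability in (v) tends
to $0$ as $m\to\infty$, so
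\[
p_A=p_{A^m}\ge\E\sum_iw_iX_i\ge\bigl(\tfrac12-\delta\bigr)(1-o(1)).
\]
Since $\delta$ is arbitrary, (v) implies (i).
\end{proof}

\section{Discussion}

Theorem~\ref{thm:threshold} separates two possible obstacles for the entropy
method. One is the relaxation from uniform distributions on OR-closed sets to
arbitrary distributions, combined with the demand for a growth factor that is
uniform in $n$. We have shown that this costs nothing. The other is the
restriction to two copies and to particular ways of constructing and estimating
the couplings, which is where the limits found in \cite{cambie,jiang,costa} arise.
In particular, a sequence of distributions with marginals at most a fixed $t<1/2$
and with $\Phi(P)/H(P)\to1$ would do more than obstruct the method. It would
disprove Conjecture~\ref{conj}.

Our proof does not bound the number of copies. Lemma~\ref{lem:random} needs the
ORs of arbitrarily many classes to remain in $A$, and a bound on pairwise ORs
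alone does not provide this. For uniform distributions and counting,
Corollary~\ref{cor:families}(a) shows that $O(\log|F|)$ members suffice. We do
not know whether $\lim_n\Gamma_n(t)>1$ for all $t<c^*$, or whether the same holds
for some fixed number of copies depending only on $t$.

Lastly, it is natural to ask whether the single-letter formula
$\Lambda(t)=1/h(t)$ holds for all $t\in(0,1/2)$. It holds at $t=1-1/\sqrt2$,
since Sawin \cite[Theorem 2]{sawin} proved that two independent copies give the
factor $h(2t-t^2)/h(t)$ for $t\le\frac{3-\sqrt5}{2}$. If the formula holds for
all $t\in(0,1/2)$, then Conjecture~\ref{conj} is true. Conversely, we have shown
that the conjecture implies the formula up to an error of $O((1/2-t)^3)$. Whether
it implies the exact formula remains open.

\end{document}
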